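# Scaling ResNets under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the $L$ layers of a residual network are drawn independently and scaled by $L^{-\beta}$, hidden states and gradients share the critical exponent $\beta=1/2$. We determine how much independence this rule needs, for ReLU networks of fixed width in which any $K$ layers are independent and Gaussian. For the hidden states, a bounded $K$ recovers the identity regime at any given $\beta>1/2$. For the gradients, the worst-case critical exponent when $K=L^\kappa$ is exactly $\max\{1/2,(3-\kappa)/5\}$. The lower bound comes from an explicit initialization, and the matching upper bound holds for all admissible initializations. In particular, at the usual scaling $1/\sqrt L$, gradients can explode whenever $K=o(\sqrt L)$. This can happen while the cumulated weights converge to a Brownian motion and the output has the same limit as with independent layers.

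## 1. Introduction

We first describe the question, then summarize the results and compare them with earlier work.

### 1.1 Deep Residual Networks and Independence

A residual network (ResNet) adds a small correction to its hidden state at each of $L$ layers. Marion, Fermanian, Biau, and Vert (2025) studied how the size $L^{-\beta}$ of these corrections affects a randomly initialized network. With independent layers, the network explodes for $\beta<1/2$, is non-degenerate for $\beta=1/2$, and tends to the identity for $\beta>1/2$. The threshold is the same for hidden states and gradients. Their experiments also suggest a principle for dependent layers: the critical exponent should be governed by the Hölder regularity of the process whose increments are the weights.

Their proofs for $\beta\ge1/2$ rest on martingales and on moments of low order. One may therefore expect the conclusions to survive when the layers are only *$K$-wise independent*, meaning that any $K$ of them are independent. This is a standard model of pseudorandomness. It is also a natural test of the regularity principle, since such weights have Brownian regularity as soon as $K\to\infty$.

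### 1.2 Our Contributions

*An initialization with exploding gradients.* Let

$$\Lambda=\big(L^{3-5\beta}/K\big)^{1/3}.$$

Whenever $\beta\ge1/2$ and $\Lambda\to\infty$, we construct exactly $K$-wise independent Gaussian layers that amplify the gradient by $e^{c\Lambda}$ with high probability (Proposition 2). For fixed $K$, explosion thus occurs throughout $1/2\le\beta<3/5$.

*Matching upper bounds.* Once $K$ exceeds a constant, no $K$-wise independent initialization does worse, up to a factor $L^\varepsilon$ in the exponent (Proposition 3). The hidden states, in contrast, keep the exponent $1/2$ (Proposition 1). In terms of exponents, the gradient identity regime of Marion et al. therefore extends from full independence down to $\sqrt L$-wise independence, and no further.

*The continuous-time limit.* In our example, the cumulated weights and the output can have the same limits as for independent layers (Proposition 5). The regularity principle therefore cannot hold in general for the gradients of ReLU networks.

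### 1.3 Related Work

The scaling $1/\sqrt L$ for independent layers is also studied by Hayou et al. (2021) and Zhang et al. (2022). The closest work on dependent layers is by Benning, Nourdin, and Peccati (2026). For long-range correlated weights and smooth activations, they confirm the critical scaling predicted by Marion et al. for the hidden states. Bayer, Friz, and Tapia (2023) give pathwise stability bounds for smooth residual maps. Our weights are uncorrelated, and the effect we exhibit comes from the discontinuous derivative of ReLU. To our knowledge, no earlier work determines a depth scaling under $K$-wise independence.

Random walks with $K$-wise independent steps are studied by Benjamini, Kozma, and Romik (2006) and Narayanan (2018). For a single threshold function of a sum, $K$-wise independence determines the expectation up to an error of roughly $K^{-1/2}$ (Benjamini, Gurel-Gurevich, and Peled, 2012; Diakonikolas et al., 2010). The first of these two papers also accumulates small biases over independent blocks, as we do. A ResNet contains of order $L$ thresholds, each evaluated at a nonlinear function of all earlier layers, and the problem is to find how much bias they can accumulate together.

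We borrow three techniques: the decomposition of Hoeffding (1948), band-limited smoothing followed by Taylor expansion (Kane, Nelson, and Woodruff, 2010), and the sewing argument of rough path theory (see Davie, 2008).

## 2. Scaling at Initialization

All proofs are in the appendices.

### 2.1 Model and Assumptions

*Model.* Fix a width $d\ge2$ and an initial state $h_0\in\mathbb R^d\setminus\{0\}$. We study the model called `res-3` by Marion et al.,

$$h_k=h_{k-1}+L^{-\beta}\,V_k\,\mathrm{ReLU}(W_kh_{k-1}),\qquad 1\le k\le L,$$

where $V_k,W_k\in\mathbb R^{d\times d}$. Let $p_k$ be the gradient of the loss with respect to $h_k$. Backpropagation gives $p_0=J_L^\top p_L$, where

$$J_0=I_d,\qquad J_k=\big(I_d+L^{-\beta}V_k\,\mathrm{diag}(\mathbf 1_{W_kh_{k-1}>0})\,W_k\big)J_{k-1}.$$

*Assumptions.* The integer $K\le L$ and the joint law of the layers may depend on $L$.

- $(A_1)$ Each layer $\theta_k=(V_k,W_k)$ has i.i.d. $\mathcal N(0,1/d)$ entries, and any $K$ of the layers are independent.
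- $(A_2)$ The vector $p_L$ is a nonzero multiple of a uniformly distributed unit vector $b$ that is independent of the layers.

Assumption $(A_2)$ holds for a scalar output with an independent Gaussian readout, provided the derivative of the loss does not vanish. It is used only to pass from a lower bound on $\|J_L\|$ to one on $\|p_0\|/\|p_L\|$.

### 2.2 Probabilistic Bounds on the Hidden States

**Proposition 1.** *Let $\beta\ge1/2$ and $\varepsilon>0$. There is $K_0=K_0(d,\beta,\varepsilon)$ such that, under $(A_1)$ with $K\ge K_0$, with probability at least $1-1/L$,*

$$\log\Big(1+\frac{\|h_L-h_0\|}{\|h_0\|}\Big)\le L^{1/2-\beta+\varepsilon}.$$

For each $\beta>1/2$, a constant amount of independence thus puts the forward pass in the identity regime.

### 2.3 Probabilistic Bounds on the Gradients

The next proposition is the main result.

**Proposition 2.** *Let $\beta\ge1/2$ and $K=o(L^{3-5\beta})$, so that $\Lambda\to\infty$. For every $h_0\ne0$, there are absolutely continuous laws satisfying $(A_1)$ such that, under $(A_2)$,*

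$$\mathbb P\Big(\frac{\|p_0\|}{\|p_L\|}\ge e^{c\Lambda}\Big)\xrightarrow[L\to\infty]{}1,$$

*where $c>0$ depends only on $d$.*

By absolute continuity, $J_L$ is almost surely the true Jacobian, so the convention for $\mathrm{ReLU}'(0)$ plays no role. The rate is optimal in the following sense.

**Proposition 3.** *Let $\beta\ge1/2$ and $\varepsilon>0$. There is $K_0=K_0(d,\beta,\varepsilon)$ such that, under $(A_1)$ with $K\ge K_0$, with probability at least $1-1/L$,*

$$\log\big(1+\|J_L-I_d\|\big)\le L^{\varepsilon}\big(L^{1/2-\beta}+\Lambda\big).$$

Taking $K$ to be a power of $L$ gives the phase diagram.

**Corollary 4.** *Assume $(A_2)$, and let $K\to\infty$ with $K=L^{\kappa+o(1)}$, $\kappa\in[0,1]$. Set*

$$\beta_\kappa=\max\Big\{\frac12,\ \frac{3-\kappa}{5}\Big\}.$$

*The following statements concern laws satisfying $(A_1)$, and hold in probability.*

1. *If $\beta>\beta_\kappa$, then $\|h_L-h_0\|/\|h_0\|\to0$ and $\|p_0-p_L\|/\|p_L\|\to0$ for all laws.*
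2. *If $1/2<\beta<\beta_\kappa$, then $\|h_L-h_0\|/\|h_0\|\to0$ for all laws. For some laws, $\|p_0\|/\|p_L\|=\exp(L^{(3-5\beta-\kappa)/3+o(1)})$, and no law gives a larger exponent.*
3. *If $\beta=1/2$ and $\kappa<1/2$, the largest possible growth of $\|p_0\|/\|p_L\|$ is $\exp(L^{(1-2\kappa)/6+o(1)})$. If $\beta=1/2$ and $\kappa\ge1/2$, it is at most $\exp(L^{o(1)})$.*

Here is a heuristic for the exponents, with $\alpha\approx L^{-\beta}$. Over a block of $N$ layers, the hidden state moves by about $\alpha\sqrt N$. Assumption $(A_1)$ fixes the law of this displacement only down to the resolution $\delta=\alpha\sqrt{N/K}$. A neuron whose preactivation is within $\delta$ of zero can therefore be switched on preferentially when it expands volume. Switching it changes the Jacobian by about $\alpha$, but the hidden state by only $\alpha\delta$.

A fraction $\delta$ of the layers contain such a neuron. Asking for one per block gives $N\delta\approx1$, that is, $\delta\approx\alpha^{2/3}K^{-1/3}$. The total gain in the log-determinant is then $\alpha\delta L\approx\Lambda$.

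## 3. Scaling in the Continuous-time Setting

The usual large-depth limits do not detect this explosion.

**Proposition 5.** *The laws of Proposition 2 can be chosen with the following properties.*

1. *If $\beta>1/2$, then $h_L\to h_0$ in probability. If $\beta=1/2$, then $h_L$ converges in distribution to $H_1$, where*
$$dH_t=\frac{\|H_t\|}{\sqrt{2d}}\,dB_t,\qquad H_0=h_0,$$
*and $B$ is a Brownian motion in $\mathbb R^d$. These are also the limits for independent layers.*
2. *If $K\to\infty$, the linear interpolation of $k/L\mapsto\sqrt{d/L}\sum_{j\le k}\theta_j$ converges in distribution to a standard Brownian motion in $\mathbb R^{2d^2}$, in every Hölder norm of exponent less than $1/2$.*

For example, take $\beta=1/2$ and $K=\lfloor L^{1/4}\rfloor$. Our initialization and the independent one agree on every set of $K$ layers, on the limiting weight process, and on the limiting output. The gradient is amplified by at least $\exp(cL^{1/12})$ in the first case and by $O_{\mathbb P}(1)$ in the second.

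Two questions remain open. Our law is built for a given $h_0$, and we do not know the worst-case exponent for an input drawn independently of the layers. Also, at $\beta=1/2$, Proposition 3 does not show that the gradients are bounded in probability when $K\gg\sqrt L$.

## Appendix A. Proofs

We multiply all weights by $\sqrt d$, so that they are standard Gaussian, and set $\alpha=L^{-\beta}/d$. Then $L\alpha^2\le1$ and $\Lambda\asymp L\alpha^{5/3}K^{-1/3}$. Constants $c,C>0$ depend only on $d$, and $C_q$ also depends on $q$. We always take $L$ large enough.

Let $v_{k,i}$ be the $i$-th column of $V_k$, let $w_{k,i}$ be the $i$-th row of $W_k$, and let $u_{k,i}=w_{k,i}/\|w_{k,i}\|$. Put

$$f_k(x)=V_k\mathrm{ReLU}(W_kx),\qquad f_k'(x)=\sum_{i=1}^d v_{k,i}w_{k,i}^\top\mathbf 1_{\langle w_{k,i},x\rangle>0},\qquad F_{s,t}=\alpha\sum_{s<k\le t}f_k.$$

Thus $f_k(x)=f_k'(x)x$. The variable $M_k=\|V_k\|_F\|W_k\|_F$ has an exponential tail and bounds both $\|f'_k(x)\|$ and the Lipschitz constant of $f_k$.

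The vector $u=u_{k,i}$ is uniform on the sphere and independent of $\|w_{k,i}\|$, and

$$\mathbb P\big(|\langle u,y\rangle|\le t\|y\|\big)\le Ct\qquad(y\ne0,\ t>0).\tag{1}$$

The corresponding neuron can be in different states at $x$ and $y$ only if $|\langle u,y\rangle|\le\|x-y\|$.

For Propositions 1 and 3, it suffices to obtain failure probability $o(1/L)$ along every sequence of laws with $K\to\infty$. Indeed, if no $K_0$ worked, the counterexamples would form such a sequence. We therefore assume $K\to\infty$ in Sections A.1 and A.3 and in Appendix B.

An event has *overwhelming probability* if its complement has probability $O(L^{-A})$ for every $A$. For families of variables, $X\prec Y$ means that, for every $\varepsilon>0$, with overwhelming probability $|X|\le L^\varepsilon Y$ for all members simultaneously. For example, $M_k\prec1$. By Markov's inequality, a family of polynomial size with deterministic $Y$ satisfies $X\prec Y$ as soon as

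$$\|X\|_{L^q}\le C_qL^{1/q}Y\quad\text{for every fixed even }q.\tag{2}$$

### A.1 Proof of Proposition 1

**Lemma 6.** *Uniformly in $x\in\mathbb R^d$ and $s<t$, we have $\|\sum_{s<k\le t}f'_k(x)\|\prec\sqrt{t-s}$. Consequently, $\mathrm{Lip}(F_{s,t})\prec\alpha\sqrt{t-s}$.*

*Proof.* By homogeneity, take $\|x\|=1$. Let $y$ range over a $1/L$-net of the sphere of polynomial size. Even moments of order at most $K$ of the entries of $\sum f_k'(y)$ are those of a sum of independent centered variables. So (2) gives the bound on the net.

Next count the $k$ for which $|\langle u_{k,i},y\rangle|\le1/L$ for some $i$. By (1), this count has the same first $K$ moments as a binomial variable of bounded mean, so it is $\prec1$. If $\|x-y\|\le1/L$, then $f'_k(x)=f'_k(y)$ for all other $k$. Since $M_k\prec1$, the first claim follows. The second holds because $F_{s,t}$ is continuous and piecewise linear. ∎

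Proposition 1 now follows from Lemma 10(ii) in Appendix C, with $G_k=\alpha f_k$ and $\gamma=\alpha^2$. ∎

### A.2 Proof of Proposition 2

We may assume $K\ge K_1$ for a constant $K_1(d)\ge2$ chosen below. Replacing $K$ by $\max(K,K_1)$ strengthens $(A_1)$ and changes $\Lambda$ by a bounded factor. Set

$$m=4K,\qquad n=\lceil(\alpha m)^{-2/3}\rceil,\qquad N=mn,\qquad\delta=\alpha\sqrt n,\qquad\rho=\alpha\sqrt N=\delta\sqrt m.$$

Since $\alpha K\asymp(L\alpha^2)^3/\Lambda^3\to0$, we have $n\to\infty$. Moreover,

$$1\le N\delta\to1,\qquad N\rho^2=\frac{(N\delta)^2}{n}\to0,\qquad\frac{\alpha L}{N}\asymp\Lambda.\tag{3}$$

In particular, $\rho\to0$ and $N/L\to0$. We first construct one block of $2N$ layers.

**Lemma 7.** *Let $P$ be the law of $2N$ independent standard Gaussian layers. Start the network at the first basis vector $e_1$, and let $T=\sum_{k=1}^{2N}\operatorname{tr}f_k'(h_{k-1})$. There is a function $\Psi$ of these layers such that*

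*(i) $|\Psi|\le1$;*

*(ii) $\mathbb E_P(\Psi G)=0$ for every integrable function $G$ of at most $K$ layers;*

*(iii) $\mathbb E_P(\Psi T)\ge c$.*

*Proof.* All expectations are under $P$.

*Step 1: linearization.* Let $\hat h_k=e_1+F_{0,k}(e_1)$. Both $h$ and $\hat h$ are martingales. Burkholder's inequality and Grönwall's lemma give the first bound below, and orthogonality of increments gives the second. For $k\le2N$,

$$\mathbb E\|h_k-e_1\|^4\le C\rho^4,\qquad\mathbb E\|h_k-\hat h_k\|^2\le C\alpha^2\sum_{j<k}\mathbb E\|h_j-e_1\|^2\le C\rho^4.\tag{4}$$

Define

$$\widehat T=\sum_{k\le N}\operatorname{tr}f'_k(h_{k-1})+\sum_{k=N+1}^{2N}\sum_{i=1}^d\langle v_{k,i},w_{k,i}\rangle\mathbf 1_{\langle w_{k,i},\hat h_{k-1}\rangle>0}.$$

Conditioning on the first $k-1$ layers and using (1), (3), and (4), we get

$$\mathbb E|T-\widehat T|\le C\sum_{k>N}\Big(\mathbb E\|h_{k-1}-\hat h_{k-1}\|+P\big(\|\hat h_{k-1}\|<\tfrac12\big)\Big)\le CN\rho^2\to0.\tag{5}$$

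*Step 2: a scalar displacement.* Let $\mathcal G$ be generated by all the weights except the second rows of $V_1,\dots,V_N$. Split the first $N$ layers into $m$ groups of size $n$, and write

$$\zeta=\frac{\langle e_2,F_{0,N}(e_1)\rangle}{\delta}=\sum_{g=1}^mX_g,\qquad X_g=\frac1{\sqrt n}\sum_{k\in\text{group }g}\langle e_2,f_k(e_1)\rangle.$$

Given $\mathcal G$, the $X_g$ are independent centered Gaussian variables with variances

$$s_g^2=\frac1n\sum_{k\in\text{group }g}\|\mathrm{ReLU}(W_ke_1)\|^2.$$

Each $s_g^2$ has mean $d/2\ge1$ and variance $O(1/n)$. Let $\mathcal E\in\mathcal G$ be the event that at least $2K$ groups have $s_g^2\ge1/2$ and that $\sum_gs_g^2\le dm$. The inequalities of Chebyshev and Markov give $P(\mathcal E^c)=O(1/n)$. On $\mathcal E$, the conditional variance of $\zeta$ lies in $[m/4,dm]$.

*Step 3: neurons with separated thresholds.* For $N<k\le2N$, write $v_k=v_{k,1}$ and $w_k=w_{k,1}$, and denote coordinates by superscripts. The vector $y_k=\hat h_{k-1}-\delta\zeta e_2$ is $\mathcal G$-measurable. Call $k$ *eligible* if $w_k^{(1)}<0$ and $w_k^{(2)}\ge1$. For eligible $k$,

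$$\langle w_k,\hat h_{k-1}\rangle>0\iff\zeta>t_k,\qquad\text{where }t_k=-\frac{\langle w_k,y_k\rangle}{\delta w_k^{(2)}}.$$

Fix a constant $a\ge1$. For each integer $r\in[a\sqrt m,2a\sqrt m]$, select the first eligible $k$ with $t_k\in[r,r+1)$, if there is one. The set $S$ of selected indices is $\mathcal G$-measurable. We claim that, for a suitable $a=a(d)$,

$$\mathbb E\big(\mathbf 1_{\mathcal E}|S|\big)\ge c\sqrt m.\tag{6}$$

Fix $r$, condition on the first $k-1$ layers, and suppose that $\|y_k-e_1\|<a\rho/2$. Let $w'$ and $y'$ consist of coordinates $2,\dots,d$ of $w_k$ and $y_k$. With probability at least $c$, we have $1\le w_k^{(2)}\le2$ and $\|w'\|\le2w_k^{(2)}$. Fix such a $w'$. By definition of $t_k$,

$$w_k^{(1)}y_k^{(1)}=-\delta t_kw_k^{(2)}-\langle w',y'\rangle.$$

We have $\delta r\ge a\rho$ and $|\langle w',y'\rangle|<a\rho\,w_k^{(2)}$. Since $a\rho\to0$, the condition $t_k\in[r,r+1)$ says that $w_k^{(1)}$ lies in a certain subinterval of $[-1,0)$ of length at least $\delta/2$. So $k$ is eligible with $t_k\in[r,r+1)$ with conditional probability at least $c_1\delta$, where $c_1$ does not depend on $a$.

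Successive conditioning and Doob's inequality for $\hat h$ now bound the probability that no index is selected for $r$ by

$$(1-c_1\delta)^N+P\Big(\max_k\|y_k-e_1\|\ge\frac{a\rho}2\Big)\le e^{-c_1}+\frac C{a^2}.$$

Choose $a$ so that the right side is less than $1$. Since $P(\mathcal E)\to1$, summing over $r$ proves (6).

*Step 4: definition of $\Psi$.* Fix a smooth probability density $\chi$ supported in $[5,6]$, and let $\varphi(x)=\int\chi(u)\sin(ux)\,du$. This is a Schwartz function, and

$$\int_0^\infty\varphi(x)\,dx=\int\frac{\chi(u)}u\,du\ge\frac16.$$

For $u\in[5,6]$, let $\mu_g=\mathbb E(e^{\mathrm iuX_g}\mid\mathcal G)=e^{-u^2s_g^2/2}$, and expand

$$e^{\mathrm iu\zeta}=\sum_{\mathcal U\subseteq\{1,\dots,m\}}\ \prod_{g\in\mathcal U}(e^{\mathrm iuX_g}-\mu_g)\prod_{g\notin\mathcal U}\mu_g.$$

Let $Z_u$ be the sum of the terms with $|\mathcal U|>K$. On $\mathcal E$, each remaining term has at least $K$ indices $g\notin\mathcal U$ with $s_g^2\ge1/2$. Since $\sum_{\mathcal U}2^{|\mathcal U|}=3^m$,

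$$|e^{\mathrm iu\zeta}-Z_u|\le3^{4K}e^{-25K/4}\le e^{-K}.$$

Hence the variables $\varphi_k=\int\chi(u)\operatorname{Im}(e^{-\mathrm iut_k}Z_u)\,du$ satisfy

$$|\varphi_k-\varphi(\zeta-t_k)|\le e^{-K}\quad\text{on }\mathcal E.\tag{7}$$

Define

$$\Psi=c_0\mathbf 1_{\mathcal E}\sum_{k\in S}\operatorname{sgn}\langle v_k,w_k\rangle\,\varphi_k.$$

The selected $t_k$ lie in distinct unit intervals, so $\sum_{k\in S}|\varphi(\zeta-t_k)|\le C$. Also $|S|e^{-K}\le C$. Thus (i) holds for a small $c_0=c_0(d)$.

For (ii), note that each term of $Z_u$ involves a group $g\in\mathcal U$ containing none of the layers on which $G$ depends. Given $\mathcal G$, the factor $e^{\mathrm iuX_g}-\mu_g$ is centered and independent of $G$ and of the other factors. So $\mathbb E(Z_uG\mid\mathcal G)=0$. All other ingredients of $\Psi$ are $\mathcal G$-measurable, and (ii) follows.

*Step 5: the bias.* For $k>N$, consider the map that replaces $v_k$ by $-v_k$ when $w_k^{(1)}<0$, and does nothing otherwise. It preserves $P$. It also preserves $f_k(e_1)$, because the affected neuron is inactive at $e_1$. Hence it preserves $\hat h$, $\mathcal E$, $S$, and $\varphi_k$.

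Under this map, the $k$-th term of $\Psi$ is odd, and every term of $\widehat T$ except the one indexed by $(k,1)$ is even. Therefore

$$\mathbb E(\Psi\widehat T)=c_0\,\mathbb E\Big(\mathbf 1_{\mathcal E}\sum_{k\in S}|\langle v_k,w_k\rangle|\ \mathbb E(\varphi_k\mathbf 1_{\zeta>t_k}\mid\mathcal G)\Big).$$

Let $\nu$ be the conditional Gaussian density of $\zeta$. On $\mathcal E$, we have $\|\nu'\|_\infty\le C/m$. We also have $\nu(t_k)\ge c/\sqrt m$ for $k\in S$, because $0\le t_k\le3a\sqrt m$. By (7),

$$\mathbb E(\varphi_k\mathbf 1_{\zeta>t_k}\mid\mathcal G)\ge\int_0^\infty\varphi(x)\nu(t_k+x)\,dx-e^{-K}\ge\frac c{\sqrt m}-\frac Cm-e^{-K}.$$

We choose $K_1$ so that this is at least $c/(2\sqrt m)$.

The event $\mathcal E\cap\{k\in S\}$ does not depend on $v_k$, and $\|w_k\|\ge1$ on it. Integrating $|\langle v_k,w_k\rangle|$ over $v_k$ thus gives at least $\sqrt{2/\pi}$. By (6), $\mathbb E(\Psi\widehat T)\ge c$. Together with (5) and (i), this proves (iii). ∎

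*Assembling the blocks.* By (i) and (ii), $Q=(1+\Psi)P$ is a $K$-wise independent probability law with standard Gaussian layers, and $Q\le2P$. Draw $\lfloor L/(2N)\rfloor$ independent blocks from $Q$ and append them one after another, as follows.

If the current hidden state is $h$, choose measurably an orthogonal matrix $R$ with $Re_1=h/\|h\|$. Replace each layer $(V,W)$ of the next block by $(RV,WR^\top)$. By homogeneity, the states in this block are $\|h\|R$ times those of Lemma 7, and the matrices $f'_k(h_{k-1})$ are conjugated by $R$. Complete the network with fewer than $2N$ independent Gaussian layers.

Given all earlier blocks, any $K$ layers of a block are independent and standard Gaussian, by rotation invariance. Conditioning successively from the last block to the first proves $(A_1)$. The law has a density with respect to the independent one. In particular, hidden states and preactivations are almost surely nonzero.

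*Explosion.* Under $P$, the sum $T$ is a centered martingale sum. Hence $\mathbb E_QT\ge c$ and $\mathbb E_QT^2\le2\mathbb E_PT^2\le CN$. Traces are invariant under conjugation, so the blocks contribute i.i.d. copies of $T$. The final layers contribute a centered sum with second moment at most $CN$. By Chebyshev's inequality and (3),

$$\alpha\sum_{k=1}^L\operatorname{tr}f'_k(h_{k-1})\ge c\Lambda-O_{\mathbb P}(\alpha\sqrt L)=c\Lambda-O_{\mathbb P}(1).$$

For $\|Y\|\le1/2$, we have $\log\det(I_d+Y)\ge\operatorname{tr}Y-d\|Y\|^2$. Moreover, $\alpha\max_kM_k\to0$ in probability and $\alpha^2\sum_kM_k^2=O_{\mathbb P}(1)$. Consequently,

$$d\log\|J_L\|\ge\log|\det J_L|\ge c\Lambda-O_{\mathbb P}(1).$$

Finally, if $z$ is a leading unit left singular vector of $J_L$, then $\|p_0\|/\|p_L\|\ge\|J_L\|\,|\langle z,b\rangle|$. By $(A_2)$ and (1), $\log|\langle z,b\rangle|=O_{\mathbb P}(1)$. Since $\Lambda\to\infty$, the proposition follows. ∎

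### A.3 Proof of Proposition 3

Let $\delta_*=\alpha+\alpha^{2/3}K^{-1/3}$. The main estimate is a version of Lemma 6 along the actual trajectory.

**Lemma 8.** *Uniformly in $s<t$,*

$$\Big\|\sum_{s<k\le t}f'_k(h_{k-1})\Big\|\prec\sqrt{t-s}+\delta_*(t-s).$$

Given this lemma, apply Lemma 10(ii) to the linear maps $G_k(x)=\alpha f'_k(h_{k-1})x$, with $\gamma=\alpha\delta_*$ and an arbitrary unit vector $x_0$. Then $x_L=J_Lx_0$ and $\alpha\sqrt L+\gamma L\le L^{1/2-\beta}+\Lambda$. This proves Proposition 3.

*Proof of Lemma 8.*

*Step 1: short intervals.* Fix $\eta\in(0,1/10)$. Call an interval *short* if its length is at most $L^{-2\eta}\alpha^{-2}$. It suffices to prove the bound

$$\sqrt{\ell_0}+L^\eta\delta_*\ell_0\tag{8}$$

in the sense of $\prec$, uniformly over short intervals, where $\ell_0$ is the length. Indeed, any interval splits into short pieces of maximal length and one remainder. On a maximal piece, $\sqrt{\ell_0}\le2L^\eta\alpha\ell_0$. Finally, $\eta$ is arbitrary.

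Fix a short interval and divide the trajectory by its norm at the left endpoint. This changes neither the recursion nor the matrices $f_k'(h_{k-1})$. By Lemmas 6 and 10(i), on all subintervals $(s,t]$,

$$\|h_t-h_s\|\prec\alpha\sqrt{t-s},\qquad\|h_t-h_s-F_{s,t}(h_s)\|\prec\alpha^2(t-s).\tag{9}$$

In particular, with overwhelming probability, all these states have norm in $[3/4,5/4]$.

*Step 2: decomposition of the threshold.* Take a real Schwartz function with integral $1$ and Fourier support in $[-1,1]$. Let $\Phi$ be its primitive vanishing at $-\infty$, and set

$$\psi(x)=\Phi(x)-\Phi(x/2),\qquad\omega(x)=\frac{x-\sin x}{x^3}=\frac12\int_0^1(1-u)^2\cos(ux)\,du.$$

Then $\psi$ is Schwartz and $\omega(x)\asymp(1+x^2)^{-1}$. By Fourier inversion, the derivatives of all orders of $\Phi$, $\psi$, and $\omega$ are bounded by one constant.

Let $\delta$ range over the dyadic numbers in $[L^\eta\delta_*,1]$, and let $\delta_0$ be the smallest. Put $g_1=\Phi$, and $g_\delta=\psi$ for $\delta<1$. Telescoping gives

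$$\Big|\mathbf 1_{x>0}-\sum_\delta g_\delta(x/\delta)\Big|=\big|\mathbf 1_{x>0}-\Phi(x/\delta_0)\big|\le C\omega(x/\delta_0).\tag{10}$$

To each scale we associate the length

$$N_\delta=\big\lfloor L^{-2\eta}\alpha^{-2}\min(\delta,K\delta^2)\big\rfloor.$$

Since $\delta\ge L^\eta\delta_*$,

$$N_\delta\,\delta\ge\frac12,\qquad\sqrt{\delta/N_\delta}\le2L^\eta\alpha\max\{1,(K\delta)^{-1/2}\}\le2L^\eta\delta_*.\tag{11}$$

Fix a neuron index $i$ and a matrix entry. Let $\xi_k$ be that entry of $v_{k,i}w_{k,i}^\top$, and let $u_k=u_{k,i}$. We must bound $\sum_k\xi_k\mathbf 1_{\langle u_k,h_{k-1}\rangle>0}$.

On the domain $\mathcal D=\{(z,x):1/2\le\|z\|\le2,\ \|x\|\le2\}$, define

$$Y_k=\frac{\langle u_k,z+F_{s,k-1}(x)\rangle}{\delta},\qquad X_{s,t}(z,x)=\sum_{s<k\le t}\xi_kg_\delta(Y_k),\qquad U_{s,t}(z,x)=\sum_{s<k\le t}\omega(Y_k).\tag{12}$$

Lemma 9 in Appendix B bounds these sums uniformly on $\mathcal D$. We may therefore evaluate them at random points, including the rescaled states.

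*Step 3: one scale.* For a subinterval of length $\ell=t-s\le N_\delta$, put $\Xi_{s,t}=X_{s,t}(h_s,h_s)$. Then $\Xi_{k-1,k}=\xi_kg_\delta(\langle u_k,h_{k-1}\rangle/\delta)$. For $s<r<t$,

$$\Xi_{s,t}-\Xi_{s,r}-\Xi_{r,t}=X_{r,t}\big(h_s+F_{s,r}(h_s),h_s\big)-X_{r,t}(h_r,h_r).$$

By (9) and Lemma 9, this difference is

$$\prec\sqrt{1+\ell\delta}\ \frac{\alpha^2\ell}{\delta}+\alpha\le C\alpha\ell,$$

where we used $1+\ell\delta\le2\delta^2/\alpha^2$. Halve the interval repeatedly. Each of the $O(\log L)$ levels contributes $\prec\alpha\ell$. Using Lemma 9 again for $\Xi_{s,t}$, we obtain

$$\sum_{s<k\le t}\xi_kg_\delta(\langle u_k,h_{k-1}\rangle/\delta)\prec\sqrt{1+\ell\delta}+\alpha\ell.$$

Now split the short interval into pieces of length $N_\delta$ and one remainder. By (11), each full piece contributes $\prec L^\eta\delta_*N_\delta$. The remainder contributes $\prec\sqrt{\ell_0}+\alpha\ell_0$. So each of the $O(\log L)$ scales satisfies (8).

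*Step 4: the error in (10).* Use the same pieces with $\delta=\delta_0$. On a piece $(s,t]$, (9) gives

$$\|h_{k-1}-h_s-F_{s,k-1}(h_s)\|\prec\alpha^2N_{\delta_0}\le L^{-2\eta}\delta_0.$$

We have $\omega(y)\le C\omega(y')$ when $|y-y'|\le1$, and $\xi_k\prec1$. The piece therefore contributes

$$\prec U_{s,t}(h_s,h_s)\prec1+(t-s)\delta_0.$$

By (11), the total is $\prec1+\ell_0\delta_0\le1+2L^\eta\delta_*\ell_0$. This proves (8). ∎

### A.4 Proof of Corollary 4

Here $\Lambda=L^{(3-5\beta-\kappa)/3+o(1)}$, and $\|p_0-p_L\|/\|p_L\|\le\|J_L-I_d\|$. The upper bounds follow from Propositions 1 and 3 with $\varepsilon$ arbitrarily small. The lower bounds follow from Proposition 2. ∎

### A.5 Proof of Proposition 5

We return to the notation of Section A.2. For one block started at $e_1$, let

$$\Delta=h_{2N}-e_1,\qquad\Delta_1=F_{0,2N}(e_1),\qquad\Delta_2=\alpha\sum_{k\le2N}f'_k(e_1)(\hat h_{k-1}-e_1).$$

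Under $P$, the difference

$$\Delta-\Delta_1-\Delta_2=\alpha\sum_{k\le 2N}\Big[\big(f'_k(h_{k-1})-f'_k(e_1)\big)h_{k-1}+f'_k(e_1)(h_{k-1}-\hat h_{k-1})\Big]$$

is a martingale sum. A neuron $w$ that is in different states at $x$ and $e_1$ satisfies $|\langle w,x\rangle|\le\|w\|\,\|x-e_1\|$. By (1),

$$\mathbb E\|(f'_k(x)-f'_k(e_1))x\|^2\le C\|x-e_1\|^3.$$

With (4), this gives $\mathbb E_P\|\Delta-\Delta_1-\Delta_2\|^2\le C\rho^5$.

The variables $\Delta_1$, $\Delta_2$, and $\Delta_1\Delta_1^\top$ are sums of functions of at most two layers. Under $Q$, as under $P$, their expectations are therefore $0$, $0$, and $d\rho^2I_d$. Using $Q\le2P$ and (4), we obtain

$$\mathbb E_Q\Delta=O(\rho^{5/2}),\qquad\mathbb E_Q\Delta\Delta^\top=d\rho^2I_d+O(\rho^3),\qquad\mathbb E_Q\|\Delta\|^4=O(\rho^4).$$

The states at block endpoints form a Markov chain whose increment from $h$ is $\|h\|R\Delta$. Give this chain the time step $\tau=2N/L\to0$, so that $d\rho^2/\tau=L^{1-2\beta}/(2d)$.

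We use the following form of the diffusion approximation theorem (Stroock and Varadhan, 1979, Theorem 11.2.3). Suppose that, after division by $\tau$, the mean, the second moment matrix, and the fourth absolute moment of the increment converge locally uniformly to $0$, $\sigma(h)\sigma(h)^\top$, and $0$, with $\sigma$ Lipschitz. Then the interpolated chain converges in distribution, locally uniformly in time, to the solution of $dH_t=\sigma(H_t)\,dB_t$.

Here $\sigma(h)=\|h\|I_d/\sqrt{2d}$ if $\beta=1/2$, and $\sigma=0$ if $\beta>1/2$. The final independent layers change the state by $O_{\mathbb P}(\rho)$. The same argument with $\Psi=0$ covers independent layers. This proves the first statement.

For the second, all mixed moments of order at most $K$ of the interpolated process are those of a Gaussian random walk. The method of moments gives convergence of the finite-dimensional distributions. Increments over $[s,t]$ have $2q$-th moment at most $C_q|t-s|^q$ once $K\ge2q$. Kolmogorov's criterion then gives tightness in every Hölder norm of exponent less than $1/2$. ∎

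## Appendix B. Concentration under Limited Independence

We keep the notation of Section A.3.

**Lemma 9.** *Uniformly over dyadic $\delta\in[L^\eta\delta_*,1]$, intervals of length $\ell=t-s\le N_\delta$, and points of $\mathcal D$, the sums (12) satisfy*

$$U_{s,t}(z,x)\prec1+\ell\delta,\qquad X_{s,t}(z,x)\prec\sqrt{1+\ell\delta},$$

$$X_{s,t}(z,x)-X_{s,t}(z',x')\prec R\sqrt{1+\ell\delta}+\alpha,\qquad\text{where }R=\frac{\|z-z'\|+\alpha\sqrt\ell\,\|x-x'\|}{\delta}.$$

*Proof.* Fix the points and an even integer $q$.

*Step 1: independent layers.* We use the Burkholder–Rosenthal inequality (Burkholder, 1973). For martingale differences $D_k$,

$$\Big\|\sum_kD_k\Big\|_{L^q}\le C_q\Big\|\sum_k\mathbb E(D_k^2\mid\mathcal F_{k-1})\Big\|_{L^{q/2}}^{1/2}+C_q\Big(\sum_k\mathbb E|D_k|^q\Big)^{1/q}.$$

Here $\mathcal F_k$ is generated by the first $k$ layers.

Let $\Omega=\omega$ if $\delta<1$, and $\Omega=1$ if $\delta=1$. Then $|g_\delta|\le C\Omega$. Treating $|y-y'|\le1$ and $|y-y'|>1$ separately also gives

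$$|g_\delta(y)-g_\delta(y')|\le C|y-y'|\big(\Omega(y)+\Omega(y')\big).\tag{13}$$

By (1), $\mathbb E(\Omega(Y_k)\mid\mathcal F_{k-1})\le C\delta$ unless $\|F_{s,k-1}(x)\|>1/4$. This exceptional event has probability $O(L^{-A})$ for every $A$, because $\|F_{s,k-1}(x)\|_{L^j}\le C_j\alpha\sqrt\ell\le C_jL^{-\eta}$ for every $j$.

Given $u_k$, the variable $\xi_k$ is centered and has bounded moments of every order. Apply the inequality to $D_k=\xi_kg_\delta(Y_k)$ and to $D_k=\omega(Y_k)-\mathbb E(\omega(Y_k)\mid\mathcal F_{k-1})$. We get

$$\|X_{s,t}\|_{L^q}\le C_q\big(\sqrt{\ell\delta}+\ell^{1/q}\big),\qquad\|U_{s,t}\|_{L^q}\le C_q\big(\ell\delta+\ell^{1/q}\big).$$

For the difference, $|Y_k(z,x)-Y_k(z',x')|$ is bounded by the predictable variable

$$\big(\|z-z'\|+\|F_{s,k-1}(x)-F_{s,k-1}(x')\|\big)/\delta,$$

whose $L^j$ norm is at most $C_jR$. By (13), the same inequality gives

$$\|X_{s,t}(z,x)-X_{s,t}(z',x')\|_{L^q}\le C_qR\big(\sqrt{\ell\delta}+\ell^{1/q}\big).$$

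*Step 2: transfer to $K$-wise independent layers.* Let $r=\lfloor K/(2q)\rfloor$, which tends to infinity. In the $k$-th summand, replace $g_\delta$ or $\omega$ by its Taylor polynomial of degree $r-1$ at $\langle u_k,z\rangle/\delta$. Each of the three quantities becomes a sum of functions of at most $r$ layers. Its $q$-th moment is then the same under $(A_1)$ as under independence.

Put $y_k=\|F_{s,k-1}(x)\|/\delta$. The Taylor error is at most $Cy_k^r/r!\le C(ey_k/r)^r$. Since $2qr\le K$, the moment $\mathbb Ey_k^{2qr}$ is also the same under both laws.

By Bernstein's inequality, a sum of at most $\ell$ independent centered variables with uniformly exponential tails has $L^j$ norm at most $C(\sqrt{\ell j}+j)$. Therefore

$$\|y_k\|_{L^{2qr}}\le C\frac\alpha\delta\big(\sqrt{\ell K}+K\big)\le CL^{-\eta}K,$$

using $\ell\le L^{-2\eta}K\delta^2/\alpha^2$ and $\delta\ge L^\eta\alpha$. By the Cauchy–Schwarz inequality, under either law the total Taylor error has $L^q$ norm at most $C_qL(CqL^{-\eta})^r$. This is $O(L^{-A})$ for every $A$. The bounds of Step 1 thus hold under $(A_1)$, up to an additive error of this size.

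*Step 3: uniformity.* By (2), the three claims hold on any net of $\mathcal D$ of polynomial size. With overwhelming probability $\max_kM_k\le L$, and then all the sums (12) are Lipschitz in $(z,x)$ with a constant polynomial in $L$. A sufficiently fine polynomial net therefore extends the claims to $\mathcal D$, with an additional error of at most $\alpha$. ∎

## Appendix C. A Discrete Sewing Lemma

The following deterministic statement is a variant of the standard sewing argument, at the borderline regularity $1/2$.

**Lemma 10.** *Let $G_k:\mathbb R^d\to\mathbb R^d$ satisfy $G_k(0)=0$, and set $G_{s,t}=\sum_{s<k\le t}G_k$. Let $x_k=x_{k-1}+G_k(x_{k-1})$, and put $\lambda=4+\lceil\log_2L\rceil$.*

*(i) Let $\ell\le L$. Suppose that $\mathrm{Lip}(G_{s,t})\le a\sqrt{t-s}$ for $0\le s<t\le\ell$, and that $\lambda a\sqrt\ell\le1$. Then*

$$\|x_\ell-x_0\|\le4a\sqrt\ell\,\|x_0\|,\qquad\|x_\ell-x_0-G_{0,\ell}(x_0)\|\le2\lambda a^2\ell\,\|x_0\|.$$

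*(ii) Let $0<\varepsilon<1/10$ and $\alpha^2\le\gamma\le L^{-1/2}$. Suppose that $\mathrm{Lip}(G_{s,t})\le L^\varepsilon(\alpha\sqrt{t-s}+\gamma(t-s))$ for $0\le s<t\le L$. Then, for $x_0\neq0$ and $L$ large depending on $\varepsilon$,*

$$\log\Big(1+\frac{\|x_L-x_0\|}{\|x_0\|}\Big)\le L^{5\varepsilon}\big(\alpha\sqrt L+\gamma L\big).$$

*Proof.* (i) Let $M=\max_{k\le\ell}\|x_k\|$ and $R_{s,t}=x_t-x_s-G_{s,t}(x_s)$. We show by induction on $j\le\lceil\log_2L\rceil$ that

$$\|R_{s,t}\|\le ja^2(t-s)M\qquad\text{whenever }t-s\le2^j.$$

This bound implies $\|x_t-x_s\|\le2a\sqrt{t-s}\,M$. It holds for $j=0$ because $R_{s,s+1}=0$. For the induction step, split at a midpoint $r$:

$$R_{s,t}=R_{s,r}+R_{r,t}+G_{r,t}(x_r)-G_{r,t}(x_s).$$

The last difference has norm at most $2a^2\sqrt{(t-r)(r-s)}\,M\le a^2(t-s)M$, which completes the induction. Finally, $M\le\|x_0\|+2a\sqrt\ell\,M$ and $a\sqrt\ell\le1/4$, so $M\le2\|x_0\|$.

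(ii) Let $\Gamma=\alpha\sqrt L+\gamma L$. If $\Gamma\le L^{-2\varepsilon}$, apply (i) with $\ell=L$ and $a\sqrt L=L^\varepsilon\Gamma$.

Otherwise, split the layers into pieces of length at most $\ell=\lfloor L^{-4\varepsilon}/\gamma\rfloor\ge1$. With $a=L^\varepsilon(\alpha+\gamma\sqrt\ell)$, we have $a\sqrt\ell\le2L^{-\varepsilon}$. By (i), the norm at most doubles on each piece. The number of pieces needed is at most $1+2L^{4\varepsilon}\gamma L\le3L^{4\varepsilon}\Gamma$, and the claim follows. ∎
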